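# Rigid Rates in Uniform Martingale Laws of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a class of functions obeying the uniform martingale law of large numbers can be made to converge faster by a small perturbation in the supremum norm. The familiar slow classes can: they are uniform limits of classes with rate $n^{-1/2}$. We show that in general nothing can be gained. Every possible rate is attained by a $[-1,1]$-valued class that no perturbation of size less than $1$ can accelerate, and the martingale and i.i.d. rates can be prescribed separately. Radial basis functions on $\ell_p$ are limits of classes with rate $n^{-1/2}$ exactly when $p\le 2$. As an application, we obtain a uniform martingale law that does not reduce, even approximately, to the laws for classes of sets or to the laws in Banach spaces.

## 1 Introduction

Let $\mathcal F$ be a uniformly bounded class of real functions on a set $\mathcal Z$, and let $(Z_t)$ be a sequence in $\mathcal Z$ adapted to a filtration $(\mathcal A_t)$. Rakhlin, Sridharan and Tewari [20] determined when

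$$\mathbb M_n(f)=\frac1n\sum_{t=1}^n\big(\mathbb E[f(Z_t)\mid\mathcal A_{t-1}]-f(Z_t)\big)$$

tends to zero uniformly over $f\in\mathcal F$ and over all such sequences. They call this property *sequential uniform convergence*.

Their answer is expressed through trees. A tree $\mathbf z$ of depth $n$ is a sequence of maps $\mathbf z_t:\{\pm1\}^{t-1}\to\mathcal Z$. With $\epsilon$ uniform on $\{\pm1\}^n$, the sequential Rademacher complexity is

$$\mathfrak R_n(\mathcal F)=\sup_{\mathbf z}\mathfrak R_n(\mathcal F,\mathbf z),\qquad \mathfrak R_n(\mathcal F,\mathbf z)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\epsilon_tf(\mathbf z_t(\epsilon)).$$

Sequential uniform convergence holds if and only if $\mathfrak R_n(\mathcal F)\to0$. Moreover, the worst-case value of $\mathbb E\sup_f\mathbb M_n(f)$ lies between $\frac12\mathfrak R_n(\mathcal F)-O(n^{-1/2})$ and $2\mathfrak R_n(\mathcal F)$ [20, Theorems 1 and 2]. Restricting to *constant* trees, whose labels do not depend on $\epsilon$, gives the classical complexity $\mathfrak R^{\rm cl}_n(\mathcal F)$, which governs independent data.

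Upper bounds on these quantities usually have the form $\alpha+\sqrt{(\text{entropy at scale }\alpha)/n}$. They read as though $\mathcal F$ were a fast class plus an error of size $\alpha$. The approximation behind them, however, changes with the tree. We ask whether it can be chosen once and for all.

**Definition 1.** A class $\mathcal G$ on $\mathcal Z$ *$\alpha$-approximates* $\mathcal F$ if for every $f\in\mathcal F$ there is $g\in\mathcal G$ with $\sup_z|f(z)-g(z)|\le\alpha$. A class $\mathcal G$ is *root-$n$* if $\mathfrak R_n(\mathcal G)=O(n^{-1/2})$. We call $\mathcal F$ *approximable* if for every $\alpha>0$ it is $\alpha$-approximated by a root-$n$ class.

Approximable classes satisfy sequential uniform convergence, and the standard examples are approximable. Hölder balls on a cube are approximated by finite classes. The linear class of $\ell_p$, $1<p<2$, has rate $n^{1/p-1}$ and is not totally bounded, yet it too is approximable (Proposition 3). In these examples slow convergence is caused by fine details, which disappear once a small bias is accepted. Is this always so? Failing that, does a small bias always buy *some* improvement in the rate?

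## 2 Summary of the Results

Both answers are negative, for every rate slower than $n^{-1/2}$. Our lower bounds need much less than approximation.

**Definition 2.** A class $\mathcal G$ *separates* $\mathcal F$ with margin $\gamma>0$ if for every $f\in\mathcal F$ there is $g\in\mathcal G$ with $g\ge\gamma$ on $\{f=1\}$ and $g\le-\gamma$ on $\{f=-1\}$.

A class that $\alpha$-approximates $\mathcal F$ with $\alpha<1$ separates it with margin $1-\alpha$.

Call a sequence $(r_n)$ a *rate* if $r_1=1$, $r_n$ is nonincreasing with limit $0$, and $\sqrt n\,r_n$ is nondecreasing. Up to constant factors, every nonzero complexity sequence tending to zero is a rate (Lemma 2).

**Theorem 1.** *There is an absolute constant $C$ with the following property. For any two rates $s_n\le r_n$ there is a countable class $\mathcal F$ of $[-1,1]$-valued functions on a countable set such that, for all $n$:*

1. *$\mathfrak R_n(\mathcal F)\le Cr_n$ and $\mathfrak R^{\rm cl}_n(\mathcal F)\le Cs_n$.*
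2. *Every class $\mathcal G$ that separates $\mathcal F$ with margin $\gamma$ satisfies $\mathfrak R_n(\mathcal G)\ge\gamma r_n/8$ and $\mathfrak R^{\rm cl}_n(\mathcal G)\ge\gamma s_n/8$.*

Thus no perturbation of size $\alpha<1$ improves either rate, even if it depends on $n$. At $\alpha=1$ the zero function is an approximation. Taking $s_n=n^{-1/2}$ gives a class with the best possible i.i.d. rate and an arbitrarily slow martingale rate that cannot be repaired.

We also obtain:

- A dual formula that characterizes approximable classes (Proposition 4).
- A natural example with a sharp threshold. The translates of $\exp(-\|z\|_p^p)$ on $\ell_p$ satisfy sequential uniform convergence for all $1\le p<\infty$, and are approximable if and only if $p\le2$ (Theorem 8).
- A class with sequential uniform convergence that is separated neither by an average of VC classes nor by linear functionals on a Banach space of nontrivial type (Corollary 9).
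- Uniformly smooth spaces whose linear classes, unlike those of $\ell_p$, are not approximable (Theorem 10).

After a review of earlier work, Section 4 treats approximable classes. Sections 5 and 6 build the class of Theorem 1. Sections 7 and 8 concern radial functions and Banach spaces. The appendix contains the proofs not given in the text.

## 3 Related Literature

Binary classes of Littlestone dimension $d$ satisfy $\mathfrak R_n=O(\sqrt{d/n})$, by Alon et al. [2]. For real-valued classes, Block, Dagan and Rakhlin [8] sharpened the chaining bounds of [20], and Shao and Tao [22] obtained sequential covers whose size does not depend on $n$. These covers consist of trees rather than functions on $\mathcal Z$, so they do not provide an approximating class. Anderson and Benedikt [4] showed that averaging preserves statistical and online learnability. Corollary 9 shows that averaging and uniform limits do not generate all examples from binary ones.

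The closest result we know is due to Ashlagi, Livni, Moran and Waknine [6]. They construct a class that is learnable at every margin but embeds in no Banach space where linear margin classifiers are learnable. Their embeddings must preserve all function values up to constant factors, and the obstruction is the growth of sample complexity as the margin tends to zero. Beauzamy's uniformly convexifying operators that do not factor through superreflexive spaces [7] likewise concern exact representation. Corollary 9 excludes even the representations that only preserve the signs of the two extreme values, with a margin.

Another line of work concerns *two-valued* approximations. Partial classes of finite VC or Littlestone dimension may have no total extension of finite dimension [3, 10]. For Littlestone dimension this happens even for Euclidean halfspaces with a margin [9]. That example comes from a root-$n$ class, which shows that obstructions to two-valued approximation need not obstruct real-valued approximation.

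The threshold $p=2$ is known for uniform embeddings of $\ell_p$ into Hilbert space [1] and for sketching [5]. Theorem 8 finds it for approximation by arbitrary root-$n$ classes.

Our tools include the hybrid argument of cryptography [13], voltage lifts of graphs [14], averaging over a lattice as in the theory of metric cotype [17], the Mazur map, and twisted sums of Banach spaces [12, 15, 16].

## 4 Rates and Approximable Classes

We first record which sequences can occur as complexities. The blocking argument in the proof is taken from [20, Lemma 8].

**Lemma 2.** *For any nonempty class and $n\ge d\ge1$,*

$$\tfrac12\sqrt{d/n}\;\mathfrak R_d\le\mathfrak R_n\le2\,\mathfrak R_d .$$

*The same holds for $\mathfrak R^{\rm cl}$.*

Consequently $\sup_d\mathfrak R_d\min\{1,\sqrt{d/n}\}$ lies between $\mathfrak R_n$ and $2\mathfrak R_n$. If it is positive and tends to zero, it is a constant multiple of a rate.

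There are two main sources of root-$n$ classes. An *average of binary classes* consists of functions $g_\theta=\int h_{\theta,\omega}\,\mu(d\omega)$, where $\mu$ is a finite signed measure and each $\{h_{\theta,\omega}\}_\theta$ is a $\pm1$-valued class. Convex hulls are a special case. If the binary classes have uniformly bounded Littlestone dimension, the average is root-$n$ by [2]. If they have uniformly bounded VC dimension, it has $\mathfrak R_n^{\rm cl}=O(n^{-1/2})$ [11].

A *Hilbertian* class has the form $g_\theta(z)=\langle v(\theta),u(z)\rangle$, with $u,v$ bounded maps into a Hilbert space. It is root-$n$ because martingale differences are orthogonal. By the *linear class* of a Banach space we mean its dual unit ball acting on its unit ball.

**Proposition 3.** *For every $\alpha>0$, each of the following is $\alpha$-approximated by a Hilbertian class:*

1. *the linear class of $\ell_p$, for $1<p<\infty$;*
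2. *the functions $z\mapsto\exp(-\|z-c\|_p^p)$, with $z$ and $c$ restricted to a bounded subset of $\ell_p$, for $1\le p<\infty$.*

To see what an obstruction must look like, take a tree $\mathbf z$ of depth $n$ and a function $f_\epsilon\in\mathcal F$ for each path. They define a signed measure on $\mathcal F\times\mathcal Z$,

$$\nu=n^{-1/2}\,\mathbb E\sum_{t=1}^n\epsilon_t\,\delta_{(f_\epsilon,\mathbf z_t(\epsilon))}.$$

Let $\mathcal T$ be the convex hull of these measures, over all depths, and let $\|\nu\|$ be the total variation norm.

**Proposition 4.** *The minimum of $\sup_n\sqrt n\,\mathfrak R_n(\mathcal G)$ over all classes $\mathcal G$ that $\alpha$-approximate $\mathcal F$ equals*

$$\sup_{\nu\in\mathcal T}\Big\{\int f(z)\,d\nu(f,z)-\alpha\|\nu\|\Big\}.$$

*In particular, $\mathcal F$ is approximable if and only if this is finite for every $\alpha>0$.*

A single tree without cancellation has $\|\nu\|=\sqrt n$ and contributes at most $\sqrt n(\mathfrak R_n(\mathcal F)-\alpha)$. This is bounded above under sequential uniform convergence. We therefore look for many trees whose measures nearly cancel.

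## 5 Chains of Shattered Trees

Let $\mathcal H$ be a finite class of $\pm1$-valued functions on a finite set $\mathcal X$. It *shatters* a tree $\mathbf x$ of depth $d$ if for every path $\epsilon$ some $h_\epsilon\in\mathcal H$ has $h_\epsilon(\mathbf x_t(\epsilon))=\epsilon_t$ for all $t$. The scaled class $\mathcal H/K$ then has $\mathfrak R_d=1/K$, but a perturbation of size $1/K$ erases it.

We shall stack $K$ such steps so that they climb from $-1$ to $1$. An approximation can flatten any one step, but it cannot flatten them all. The difficulty is to prevent a tree from exploiting several steps at once.

Regard $\mathcal H$ and $\mathcal X$ as disjoint sets. Let $\Gamma$ be the group of all subsets of $(\mathcal H\cup\mathcal X)^K$ under symmetric difference, written $+$. For $h\in\mathcal H^K$ and $x\in\mathcal X^K$, define the box

$$B(h,x)=\{h^1,x^1\}\times\dots\times\{h^K,x^K\}\in\Gamma .$$

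**Definition 3.** The class $\mathcal H^{[K]}$ on $\mathcal X^K\times\Gamma$ consists of the functions

$$f_{h,S}(x,T)=\mathbf 1\{S+T=B(h,x)\}\cdot\frac1K\sum_{k=1}^Kh^k(x^k),\qquad h\in\mathcal H^K,\ S\in\Gamma .$$

Functions with different indices $(h,S)$ are regarded as distinct.

**Lemma 5.** *Suppose that $\mathcal H$ shatters a tree of depth $d$ and that $\mathcal G$ separates $\mathcal H^{[K]}$ with margin $\gamma$. Then $\mathfrak R_d(\mathcal G)\ge\gamma/K$. If the shattered tree is constant, then $\mathfrak R^{\rm cl}_d(\mathcal G)\ge\gamma/K$.*

The indicator in Definition 3 keeps the class simple. For $f=f_{h,S}$, put

$$\Sigma_f=\{(x,S+B(h,x)):x\in\mathcal X^K\}.$$

This is a copy of $\mathcal X^K$, and $f$ vanishes outside it. The *distance* between two points is the Hamming distance between their $x$-components. Two points are *far* if their distance is at least $2$. A *line of $f$ in direction $k$* is a subset of $\Sigma_f$ obtained by fixing all coordinates of $x$ except the $k$-th. On such a line,

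$$f=\text{constant}+h^k(x^k)/K. \tag{1}$$

**Lemma 6.** *(a) Two far points lie in $\Sigma_f$ for at most one $f$. (b) Two distinct points lie on at most one line, among the lines of all the functions.*

So the points at which $f$ is nonzero either identify $f$ or lie on a single line, where it varies by at most $2/K$.

The case $K=2$ is already of interest. Take $\mathcal H=\{\pm1\}^d$, and treat the value $0$ as undefined. By (1) and Lemma 6(a), the resulting partial class shatters no two points. By Lemma 5, every real-valued extension of it has $\mathfrak R_d^{\rm cl}\ge1/2$. This carries the qualitative non-extension theorem of [3] over to real-valued extensions.

## 6 Covering Numbers and the Proof of Theorem 1

Following [20], $\mathcal N_2(\delta,\mathcal F,\mathbf z)$ is the least size of a set $V$ of real-valued trees such that, for every $f\in\mathcal F$ and every path $\epsilon$, some $\mathbf v\in V$ satisfies

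$$\frac1n\sum_{t=1}^n\big(\mathbf v_t(\epsilon)-f(\mathbf z_t(\epsilon))\big)^2\le\delta^2.$$

For $[-1,1]$-valued classes and $0<\beta\le1$, Theorem 4 of [20] gives

$$\mathfrak R_n(\mathcal F,\mathbf z)\le4\beta+\frac{12}{\sqrt n}\int_\beta^1\sqrt{\log\mathcal N_2(\delta,\mathcal F,\mathbf z)}\,d\delta. \tag{2}$$

The *disjoint union* of several classes is formed by placing them on disjoint domains, extending every function by zero, and adding the zero function.

**Lemma 7.** *Let $\mathcal F$ be the disjoint union of countably many classes $\mathcal H_j^{[K_j]}$. For every tree $\mathbf z$ and $0<\delta<1$,*

$$\mathcal N_2(3\delta,\mathcal F,\mathbf z)\le(2/\delta)^{12}\sup\big(\{1\}\cup\{|\mathcal H_j|:K_j<1/\delta\}\big).$$

*If each $\mathcal H_j$ consists of thresholds on a linearly ordered set and $\mathbf z$ is constant, then $\mathcal N_2(5\delta,\mathcal F,\mathbf z)\le(2/\delta)^{14}$.*

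*Proof of Theorem 1.* Consider first a single rate $(r_n)$, and put $\varphi(n)=\sqrt n\,r_n$. For $j\ge0$, let $d_j$ be the least $n$ with $\varphi(n)\ge2^j$. If there is no such $n$, set $d_j=\infty$ and omit $j$ from the construction. Since $\varphi(1)=1$ and $\varphi(n+1)\le\sqrt2\,\varphi(n)$, we have $2^j\le\varphi(d_j)<2^{j+1}$. With $K_j=\lceil1/r_{d_j}\rceil$, it follows that

$$2^{j-1}\le\sqrt{d_j}/K_j\le2^{j+1}. \tag{3}$$

Let $\mathcal H_j$ be a class of $2^{d_j}$ functions shattering a tree of depth $d_j$. We use two choices:

- *Cubes:* all sign functions on $d_j$ points. They shatter a constant tree.
- *Thresholds:* all thresholds on $2^{d_j}-1$ ordered points. They shatter the binary search tree.

Let $\mathcal F_r^{\rm cube}$ and $\mathcal F_r^{\rm thr}$ be the corresponding disjoint unions of the classes $\mathcal H_j^{[K_j]}$. Fix $n$, and choose $i$ with $d_i\le n<d_{i+1}$, so that $2^i\le\varphi(n)<2^{i+1}$.

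If $\mathcal G$ separates either class with margin $\gamma$, then Lemmas 2 and 5 and (3) give

$$\mathfrak R_n(\mathcal G)\ge\frac12\sqrt{\frac{d_i}n}\,\frac{\gamma}{K_i}\ge\frac{\gamma\,2^{i}}{4\sqrt n}\ge\frac{\gamma r_n}8 .$$

For cubes, the same bound holds for $\mathfrak R_n^{\rm cl}(\mathcal G)$.

For the upper bound we may assume $3r_n<1$. By Lemma 7, either class satisfies

$$\sqrt{\log\mathcal N_2(\delta,\mathcal F,\mathbf z)}\le\sqrt{12\log(6/\delta)}+\sum_j\sqrt{d_j}\;\mathbf 1\{\delta<3/K_j\}.$$

Apply (2) with $\beta=3r_n$. The terms with $j>i$ vanish on $[\beta,1]$, because $1/K_j\le r_{d_j}\le r_n$. By (3), the integral is at most an absolute constant plus $3\sum_{j\le i}2^{j+1}$, which is $O(\varphi(n))$. Hence both classes have $\mathfrak R_n=O(r_n)$. The second part of Lemma 7 and (2) also give $\mathfrak R_n^{\rm cl}(\mathcal F_r^{\rm thr})=O(n^{-1/2})$. All implied constants are absolute.

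Finally, let $\mathcal F$ be the disjoint union of $\mathcal F_s^{\rm cube}$ and $\mathcal F_r^{\rm thr}$. A class separating $\mathcal F$ separates both parts, which proves the second assertion. Both parts contain zero, so each complexity of $\mathcal F$ is at most the sum of theirs. Since $n^{-1/2}\le s_n\le r_n$, the first assertion follows. □

## 7 Radial Basis Functions

Rigidity also occurs in a class that was not built for the purpose. For $1\le p<\infty$, let

$$\mathcal F_p=\{z\mapsto\exp(-\|z-c\|_p^p):c\in\ell_p\}$$

on the domain $\ell_p$.

**Theorem 8.** *The class $\mathcal F_p$ satisfies sequential uniform convergence. For $p\le2$ it is root-$n$. For $p>2$ and $\alpha<1/2$ there is $c_{p,\alpha}>0$ such that every class $\mathcal G$ that $\alpha$-approximates $\mathcal F_p$ satisfies*

$$\mathfrak R^{\rm cl}_n(\mathcal G)\ge c_{p,\alpha}\,n^{-1/p}\qquad\text{for all }n.$$

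The range of $\alpha$ is optimal, as the constant function $1/2$ shows. By Proposition 3, the obstruction is invisible on every bounded subset of $\ell_p$.

## 8 Application: Laws of Large Numbers in Banach Spaces

By Pisier's theorem [19], the linear class of a Banach space satisfies sequential uniform convergence exactly when the space is superreflexive, or equivalently has an equivalent uniformly smooth norm. One might hope that every uniform martingale law is, at each fixed accuracy, an instance of this theorem or of the law for sets. Theorem 1 rules out both possibilities.

**Corollary 9.** *There is a $[-1,1]$-valued class $\mathcal F$ satisfying sequential uniform convergence such that:*

1. *No average of binary classes of bounded VC dimension separates $\mathcal F$ with a positive margin.*
2. *If $X$ is a Banach space, and $u:\mathcal Z\to X$ and $v:\mathcal F\to X^*$ are bounded maps with $f(z)\langle v(f),u(z)\rangle\ge\gamma>0$ whenever $|f(z)|=1$, then $X$ has no type $p>1$.*

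*Proof.* Apply Theorem 1 with $s_n=r_n=(1+\frac12\log n)^{-1}$. An average as in the first assertion has $\mathfrak R_n^{\rm cl}=O(n^{-1/2})$. Bounded functionals on a bounded subset of a space of type $p>1$ have $\mathfrak R_n^{\rm cl}=O(n^{1/p-1})$. Both bounds are $o(s_n)$. □

A space without nontrivial type contains the spaces $\ell_1^n$ uniformly [18], so its linear class fails even the i.i.d. uniform law.

Rigid rates also appear within the linear theory itself.

**Theorem 10.** *For every $2<q<\infty$ there are a uniformly smooth Banach space and a constant $c>0$ such that every class $\mathcal G$ that $c$-approximates its linear class satisfies $\mathfrak R_n^{\rm cl}(\mathcal G)\ge c\,n^{-1/q}$ for all $n$.*

Proposition 3 therefore does not extend to all uniformly smooth spaces, even if Hilbertian classes are replaced by arbitrary classes with a fixed polynomial rate.

## A Proofs

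***Proof of Lemma 2.*** The sequence $a_n=n\mathfrak R_n$ is nondecreasing, by Jensen's inequality in the last sign. It is subadditive, by splitting the sum and conditioning on the first group of signs. Hence $a_n\le\lceil n/d\rceil a_d$, which gives the upper bound.

For the lower bound, let $k=\lfloor n/d\rfloor$ and split $kd$ signs into $d$ consecutive blocks with sums $Y_1,\dots,Y_d$. Let $\sigma_i$ be the sign of $Y_i$, with a tie decided by the first sign in the block. By symmetry, $\sigma$ is uniform on $\{\pm1\}^d$ and independent of $(|Y_i|)_i$.

Given a tree $\mathbf z$ of depth $d$, use the label $\mathbf z_i(\sigma)$ throughout block $i$. Jensen's inequality gives

$$a_n\ge\mathbb E\sup_f\sum_{i=1}^d|Y_i|\sigma_if(\mathbf z_i(\sigma))\ge\mathbb E|Y_1|\cdot d\,\mathfrak R_d(\mathcal F,\mathbf z).$$

By Khinchine's inequality, $\mathbb E|Y_1|\ge\sqrt{k/2}\ge\frac12\sqrt{n/d}$. All these steps preserve constant trees. □

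***Proof of Proposition 3.*** Hilbertian kernels are closed under linear combinations and products, by direct sums and tensor products. By the Weierstrass theorem, their uniform limits are also closed under composition with continuous functions.

Let $\kappa:\mathbb R^2\to\mathbb R$ be continuous, vanish on the axes, and satisfy $\kappa(\lambda a,\lambda b)=\lambda^2\kappa(a,b)$ for $\lambda>0$. We claim that $\sum_i\kappa(a_i,b_i)$ is a uniform limit of Hilbertian kernels on bounded subsets of $\ell_2\times\ell_2$.

The four quadrants can be treated separately, so take $a,b>0$. Then $\kappa(a,b)=ab\,\phi(\log(a/b))$, where $\phi(u)=\kappa(e^{u/2},e^{-u/2})$ is continuous and is $o(\cosh u)$ at infinity. Choose a smooth, compactly supported $\tilde\phi$ with $|\phi(u)-\tilde\phi(u)|\le\alpha\cosh u$. Replacing $\phi$ by $\tilde\phi$ changes $\kappa(a,b)$ by at most $\alpha(a^2+b^2)/2$. Fourier inversion gives

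$$ab\,\tilde\phi(\log(a/b))=\int a^{1+is}\,b^{1-is}\,\psi(s)\,ds$$

with $\psi$ integrable. Summed over coordinates, this is the real part of an inner product of bounded vectors in $L_2(|\psi|\,ds;\ell_2)$. The claim follows.

For the first assertion, substitute $a_i=\operatorname{sgn}(z_i)|z_i|^{p/2}$ and $b_i=\operatorname{sgn}(c_i)|c_i|^{p'/2}$, where $p'$ is the conjugate exponent. Then $z_ic_i$ has the form $\kappa(a_i,b_i)$.

For the second, use the power $p/2$ in both variables and apply the claim to $|z_i-c_i|^p-|z_i|^p-|c_i|^p$. Add back the Hilbertian kernels $\|z\|_p^p$ and $\|c\|_p^p$, and compose with $u\mapsto e^{-u}$. □

***Proof of Proposition 4.*** It suffices to consider classes $\{\phi(f,\cdot):f\in\mathcal F\}$ with $|\phi(f,z)-f(z)|\le\alpha$. For such a class, $\sup_n\sqrt n\,\mathfrak R_n=\sup_{\nu\in\mathcal T}\int\phi\,d\nu$.

The admissible $\phi$ form a compact convex set in the product topology. The pairing is bilinear, and it is continuous in $\phi$ because each $\nu$ has finite support. By the minimax theorem, the minimum over $\phi$ and the supremum over $\nu$ commute. For fixed $\nu$, the minimum is $\int f(z)\,d\nu-\alpha\|\nu\|$. □

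The next two proofs share a piece of notation. Fix $k$ and the pairs $(h^j,x^j)$ for $j\ne k$. For $y\in\mathcal H\cup\mathcal X$, let $W(y)\in\Gamma$ be the product set with factor $\{y\}$ in position $k$ and factor $\{h^j,x^j\}$ in each position $j\ne k$. Then

$$B(h,x)=W(h^k)+W(x^k). \tag{4}$$

***Proof of Lemma 5.*** Let $g_{h,S}\in\mathcal G$ correspond to $f_{h,S}$ as in Definition 2. With $S$ uniform on $\Gamma$, put

$$V(h,x)=\mathbb E_S\;g_{h,S}\big(x,S+B(h,x)\big).$$

Let the functions $h_\epsilon$ shatter $\mathbf x$. Let $\pi^\pm$ be the law of $(h_\epsilon,\mathbf x_t(\epsilon))$, where $t$ is uniform on $\{1,\dots,d\}$ and $\epsilon$ is uniform subject to $\epsilon_t=\pm1$.

Let $v_k$ be the mean of $V$ when the pairs $(h^j,x^j)$ are independent, with law $\pi^+$ for $j\le k$ and law $\pi^-$ for $j>k$. When all pairs are drawn from $\pi^\pm$, the corresponding value of $f_{h,S}$ is $\pm1$. Therefore $v_K\ge\gamma$ and $v_0\le-\gamma$.

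Fix $k\ge1$. Draw the pairs with $j<k$ from $\pi^+$, those with $j>k$ from $\pi^-$, and $U$ uniformly from $\Gamma$, all independently. Write $x[y]$ and $h[y]$ for the tuples completed by $y$ in position $k$. Define a tree, and a function for each path, by

$$\mathbf z_t(\epsilon)=\big(x[\mathbf x_t(\epsilon)],\,U+W(\mathbf x_t(\epsilon))\big),\qquad g_\epsilon=g_{h[h_\epsilon],\,U+W(h_\epsilon)}.$$

For fixed $\epsilon$, the element $U+W(h_\epsilon)$ is uniform on $\Gamma$. By (4), $\mathbb E_U\,g_\epsilon(\mathbf z_t(\epsilon))=V(h[h_\epsilon],x[\mathbf x_t(\epsilon)])$. Averaging over the random choice of tree gives

$$\mathfrak R_d(\mathcal G)\ge\mathbb E\,\frac1d\sum_{t=1}^d\epsilon_t\,g_\epsilon(\mathbf z_t(\epsilon))=\frac{v_k-v_{k-1}}2 .$$

Summing over $k$ yields $K\,\mathfrak R_d(\mathcal G)\ge(v_K-v_0)/2\ge\gamma$. If $\mathbf x$ is constant, so is every tree used above. □

***Proof of Lemma 6.*** Suppose that distinct points $(x,T)$ and $(\bar x,\bar T)$ lie in both $\Sigma_{f_{h,S}}$ and $\Sigma_{f_{\bar h,\bar S}}$, where $(h,S)\ne(\bar h,\bar S)$. Then $x\ne\bar x$, $h\ne\bar h$, and

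$$B(h,x)+B(\bar h,x)=S+\bar S=B(h,\bar x)+B(\bar h,\bar x). \tag{5}$$

Choose $k$ with $h^k\ne\bar h^k$, and suppose that $x^j\ne\bar x^j$ for some $j\ne k$. The tuple obtained from $x$ by putting $h^k$ in position $k$ belongs to $B(h,x)$ and to none of the other three boxes. This contradicts (5). So $x$ and $\bar x$ differ only in position $k$, which proves (a).

The argument applies to every $k$ with $h^k\neq\bar h^k$, so $h$ and $\bar h$ also differ only in position $k$. By (4), for every $y\in\mathcal X^K$ agreeing with $x$ outside position $k$,

$$B(h,y)+B(\bar h,y)=W(h^k)+W(\bar h^k)=S+\bar S.$$

The two functions thus have the same line through the given points, which proves (b). □

***Proof of Lemma 7.*** Put $m=\delta^2n$. Along a path write $z_t=\mathbf z_t(\epsilon)$, and call $t$ a *visit* to a set if $z_t$ belongs to it. Using only the times up to and including $t$, declare the following objects *heavy at time $t$*:

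- a point, if it has at least $m$ visits;
- a line, if at least $m^2$ ordered pairs of its visits are to distinct points;
- a function $f$, if at least $m^2$ ordered pairs of visits to $\Sigma_f$ are to far points.

By Lemma 6, each path has at most $\delta^{-2}$ heavy points, $\delta^{-4}$ heavy lines and $\delta^{-4}$ heavy functions. Number the objects of each kind in the order in which they become heavy, breaking ties by a fixed order. The three lists at time $t$ depend only on $\epsilon_1,\dots,\epsilon_{t-1}$.

*The cover.* A covering tree is specified by a position (or "none") in each list, two numbers $u,u'$ from a $\delta$-net of $[-1,1]$, and an index $l$. At time $t$ it uses the first applicable rule:

1. If the specified function has been listed, output its value at $z_t$.
2. If the specified line $L$ has been listed, output $0$ when $z_t\notin L$ and $u$ when $z_t\in L$. In the latter case, if $L$ belongs to a class $\mathcal H_j^{[K_j]}$ with $K_j<1/\delta$, add the nonconstant term of (1), taking for $h^k$ the $l$-th member of $\mathcal H_j$ (counted cyclically).
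3. If the specified point has been listed and equals $z_t$, output $u'$.
4. Otherwise output $0$.

Apart from $l$, there are at most $(1+\delta^{-4})^2(1+\delta^{-2})(2/\delta)^2\le(2/\delta)^{12}$ choices. The zero tree is among them.

*The error.* Fix a path and a function $f$ from one of the classes $\mathcal H_j^{[K_j]}$. Let $I$ be the initial interval of times at which $f$ is not heavy. We claim that some line $L$ of $f$ receives all but at most $3m$ of the visits to $\Sigma_f$ during $I$.

Call such a visit *good* if it is far from fewer than $m$ of the others. Fewer than $m$ visits are not good. If the good visits go to at most one point, the claim follows. Otherwise take good visits to distinct points $z$ and $\bar z$. All but at most $2m$ visits are within distance $1$ of both. If $z$ and $\bar z$ are at distance $1$, these visits lie on the line through them. If $z$ and $\bar z$ are far, at most two points are within distance $1$ of both. When there are two, they are far from each other, so one of them has fewer than $m$ visits. A line through the remaining point then proves the claim.

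Let $J\subseteq I$ be the initial interval on which $L$ is not heavy. Suppose $L$ has $a$ visits during $J$, of which $b$ go to its most visited point $z^*$. At least $a(a-b)\ge(a-b)^2$ ordered pairs of these visits are to distinct points, so $a-b<m$. Also, $z^*$ has fewer than $m$ visits before it becomes heavy.

Choose the covering tree that specifies $f$, $L$ and $z^*$, using "none" for any that never becomes heavy. Take $u$ within $\delta$ of the constant in (1), $u'$ within $\delta$ of $f(z^*)$, and the correct $l$. This tree errs by at most $2\delta$, except at no more than $5m$ times, when it outputs $0$ and errs by at most $1$. Its mean squared error is at most $9\delta^2$.

*Thresholds.* If $\mathbf z$ is constant, the visits to each line are known in advance. Group the thresholds according to which interval $[im,(i+1)m)$ contains the number of visits to $L$ at which they equal $1$. There are at most $1+\delta^{-2}$ groups. Thresholds are nested, so two in the same group disagree at fewer than $m$ visits. Let $l$ range over one representative of each group. This adds at most $2\delta$ to the root mean squared error and gives the second bound. □

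***Proof of Theorem 8.*** For $p\le2$, the kernel $\exp(-\|z-c\|_p^p)$ is positive definite [21], so $\mathcal F_p$ is Hilbertian.

*Convergence.* Fix $\delta>0$ and $R$ with $e^{-R^p}\le\delta$. Let $\mathcal F'$ be the class obtained by restricting $z$ and $c$ to the ball of radius $2R$. By Proposition 3 it satisfies sequential uniform convergence. By [20, Theorem 1 and Corollary 6], it has on every tree of depth $n$ a cover of size polynomial in $n$, with error at most $\delta$ at every time.

Given a centre $c\in\ell_p$ and a path, let $\tau$ be the first time with $\|z_\tau-c\|_p\le R$. The function with centre $c$ is at most $\delta$ before time $\tau$, and throughout the path if there is no such time. It is also at most $\delta$ whenever $\|z_t-z_\tau\|_p>2R$. At the remaining times it equals the member of $\mathcal F'$ with centre $c-z_\tau$, evaluated at $z_t-z_\tau$.

For each fixed value of $\tau$, these shifted labels form a tree, once the unused nodes are labeled arbitrarily. Cover $\mathcal F'$ on that tree and output $0$ at the unused nodes. Taking the union over $\tau$ and adding the zero tree gives a $\delta$-cover of $\mathcal F_p$ of polynomial size $N$. By [20, (9)], $\mathfrak R_n(\mathcal F_p)\le\delta+\sqrt{2\log N/n}$. Hence $\mathfrak R_n(\mathcal F_p)\to0$.

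*Lower bound.* Let $g_c\in\mathcal G$ approximate the function with centre $c$. Choose $\eta>0$ so small that

$$\Delta=e^{-\eta^p}-e^{-\eta^{-p}}-2\alpha>0,$$

and put $\rho=\eta n^{-1/p}$. Fix a translation-invariant mean on the lattice $\rho\mathbb Z^n\subset\ell_p$. Let $\psi(u)$ be the mean of the bounded function $c\mapsto g_c(c+u)$. Then $|\psi(u)-\exp(-\|u\|_p^p)|\le\alpha$. With $e_t$ the unit vectors, define

$$v_j=\frac1n\sum_{t=1}^n\mathbb E\,\psi\Big(j\rho e_t-\rho\sum_{s\ne t}\epsilon_se_s\Big).$$

For every lattice point $w$ and integer $k$, the constant tree with labels $w+2k\rho e_t$ gives

$$\mathfrak R^{\rm cl}_n(\mathcal G)\ge\mathbb E\,\frac1n\sum_{t=1}^n\epsilon_t\,g_{w+\rho\epsilon}(w+2k\rho e_t).$$

The mean of the right side over $w$ is $(v_{2k-1}-v_{2k+1})/2$. Sum over $k=1,\dots,M$, where $M=\lceil n^{1/p}/(2\eta^2)\rceil$. We have $v_1\ge e^{-\eta^p}-\alpha$. Since $(2M+1)\rho\ge1/\eta$, we also have $v_{2M+1}\le e^{-\eta^{-p}}+\alpha$. Therefore $\mathfrak R^{\rm cl}_n(\mathcal G)\ge\Delta/(2M)$. □

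***Proof of Theorem 10.*** We use the following consequence of [12, 15, 16].

> Let $E$ and $Y$ be normed spaces with superreflexive completions. Let $\Omega:E\to Y$ be homogeneous, and suppose its *defect* $\|\Omega(v'+v'')-\Omega v'-\Omega v''\|$ is at most a constant times $\|v'\|+\|v''\|$. Then the quasi-norm $\|v\|+\|y-\Omega v\|$ on $E\times Y$ is equivalent to a norm with superreflexive completion.

Here [16] supplies the construction, [15] its local convexity, and [12] superreflexivity. We apply this twice to represent $\mathcal F=\mathcal F^{\rm cube}_r$, with $r_n=n^{-1/q}$, by linear functionals. All vectors below are finitely supported, and we disregard the zero function.

*A selection rule.* Given a finite ordered family of vectors $\xi_i$ and linear maps $A_i$ of norm at most $2$, let $\operatorname{top}_i(A_i\xi_i)$ be the term whose index is the first to maximize $\|\xi_i\|$. Suppose $\|\xi_i\|\le w_i$ for all $i$. Let $i_0$ maximize $w_i$, and let $w^{(2)}$ be the second largest weight (zero if there is only one). Then

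$$\|\operatorname{top}_i(A_i\xi_i)-A_{i_0}\xi_{i_0}\|\le4w^{(2)}. \tag{6}$$

Indeed, if the selected index $i$ differs from $i_0$, then $\|\xi_{i_0}\|\le\|\xi_i\|\le w^{(2)}$. We fix one order on the points and one on the lines.

*First extension.* Let $q'$ be conjugate to $q$. For a line $L$, put $E_L=\mathbb R\oplus_{q'}\ell_{q'}(L)$, and let $e_L(z)=(1,\mathbf 1_z)$ for $z\in L$. A line of $\mathcal H_j^{[K_j]}$ has $d_j\le K_j^q$ points. By (1), for each line $L$ of $f$ there is therefore a functional $f_L$ on $E_L$ of norm at most $2$ with $f_L(e_L(z))=f(z)$ for all $z\in L$.

For $\xi\in\ell_2(\mathcal Z)$, set $\Omega_L\xi=\operatorname{top}_{z\in L}(e_L(z)\xi_z)$. Given $\xi'$ and $\xi''$, give each point the weight $a_z=|\xi'_z|+|\xi''_z|$, and let $a_L^{(2)}$ be the second largest weight on $L$. By (6), the defect of $\Omega_L$ is at most $12a_L^{(2)}$. By Lemma 6(b),

$$\sum_L\big(a_L^{(2)}\big)^4\le\sum_{z\ne\bar z}a_z^2a_{\bar z}^2\le\|a\|_2^4 .$$

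The quoted result applies to the pairs $(\xi,y)$, $y_L\in E_L$, with

$$\|(\xi,y)\|=\|\xi\|_2+\Big(\sum_L\|\rho_L\|^4\Big)^{1/4},\qquad\rho_L=y_L-\Omega_L\xi .$$

*Second extension.* With $L$ ranging over the lines of $f$, put

$$\Omega_f(\xi,y)=\operatorname{top}_{z\in\Sigma_f}(f(z)\xi_z)+\operatorname{top}_L(f_L\rho_L).$$

Take two pairs $v'$ and $v''$. Weight the points by $a_z$ as before. Give a line the weight $b_L=a_L^{(2)}+\max\|\rho_L\|$, where the maximum is over $v'$, $v''$ and $v'+v''$. Then $\|a\|_4+\|b\|_4=O(\|v'\|+\|v''\|)$.

Consider pairs of objects, each a point of $\Sigma_f$ or a line of $f$, whose union contains two far points. Let $w_f$ be the maximum over these pairs of the smaller weight, or zero if there is no such pair. By Lemma 6(a), each pair belongs to only one $f$, so

$$\sum_fw_f^8\le\big(\|a\|_4^4+\|b\|_4^4\big)^2. \tag{7}$$

A subset of $\Sigma_f$ with no two far points lies on one line. Hence any two distinct lines of $f$ form such a pair, and so do a line and a point off it.

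We claim that the defect of $\Omega_f$ is $O(w_f)$. Let $L_0$ be a line of $f$ of largest weight. The second largest line weight is at most $w_f$. By (6), for each of the three vectors,

$$\Omega_f=f_{L_0}(y_{L_0})+D(\xi)+O(w_f),\qquad D(\xi)=\operatorname{top}_{z\in\Sigma_f}(f(z)\xi_z)-\operatorname{top}_{z\in L_0}(f(z)\xi_z).$$

The first term is linear. Let $A$ be the second largest point weight in $\Sigma_f$, and let $A'$ be the largest weight in $\Sigma_f\setminus L_0$; each is zero if there is no such weight. By (6), the defect of $D$ is at most $24A$. Also $D(\xi)=0$ unless the point selected from $\Sigma_f$ lies off $L_0$, and in that case $|D(\xi)|\le2A'$. So the defect of $D$ is $O(\min\{A,A'\})$.

Suppose this minimum is positive. If the two points of largest weight in $\Sigma_f$ are far, then $A\le w_f$. Otherwise they lie on a line of weight at least $A$, so $b_{L_0}\ge A$. Pairing $L_0$ with the point of largest weight off it gives $\min\{A,A'\}\le w_f$. This proves the claim.

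By (7), the quoted result now gives a superreflexive space $X$, the completion of the triples $(\xi,y,\zeta)$ under a norm equivalent to

$$\|(\xi,y)\|+\Big(\sum_f|\zeta_f-\Omega_f(\xi,y)|^8\Big)^{1/8}.$$

*Conclusion.* For $z\in\mathcal Z$, let $u(z)$ be the triple with $\xi=\mathbf 1_z$, with $y_L=e_L(z)$ for $L\ni z$ and $y_L=0$ otherwise, and with $\zeta_f=f(z)$. All $\rho_L$ vanish and $\Omega_f=\zeta_f$, so $u(z)$ has quasi-norm $1$. The linear functional $\zeta_f$ is bounded by twice the quasi-norm and takes the value $f(z)$ at $u(z)$.

Give $X$ an equivalent uniformly smooth norm [19]. For some $\lambda>0$, its linear class restricted to a subset of the unit ball contains a copy of $\lambda\mathcal F$. Any $(\lambda/2)$-approximation of the linear class therefore separates $\mathcal F$ with margin $\lambda/2$. By the proof of Theorem 1, it has $\mathfrak R_n^{\rm cl}\ge\lambda n^{-1/q}/16$. Take $c=\lambda/16$. □

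## References

[1] I. Aharoni, B. Maurey, and B. S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel Journal of Mathematics*, 52:251–265, 1985.

[2] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

[3] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[4] A. Anderson and M. Benedikt. From learnable objects to learnable random objects. *Journal of Machine Learning Research*, accepted, 2026.

[5] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *STOC*, 2015.

[6] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[7] B. Beauzamy. Opérateurs uniformément convexifiants. *Studia Mathematica*, 57:103–139, 1976.

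[8] A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. In *COLT*, 2021.

[9] A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Borsuk–Ulam and replicable learning of large-margin halfspaces. Preprint, 2025.

[10] T.-M. Cheung, H. Hatami, P. Hatami, and K. Hosseini. Online learning and disambiguations of partial concept classes. In *ICALP*, 2023.

[11] R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

[12] P. Enflo, J. Lindenstrauss, and G. Pisier. On the "three space problem". *Mathematica Scandinavica*, 36:199–210, 1975.

[13] S. Goldwasser and S. Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 28:270–299, 1984.

[14] J. L. Gross. Voltage graphs. *Discrete Mathematics*, 9:239–246, 1974.

[15] N. J. Kalton. The three space problem for locally bounded F-spaces. *Compositio Mathematica*, 37:243–276, 1978.

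[16] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Transactions of the AMS*, 255:1–30, 1979.

[17] M. Mendel and A. Naor. Metric cotype. *Annals of Mathematics*, 168:247–298, 2008.

[18] G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *Comptes Rendus de l'Académie des Sciences, Série A*, 277:991–994, 1973.

[19] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

[20] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015. Statement numbers refer to the version of September 19, 2013.

[21] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 44:522–536, 1938.

[22] S. Shao and D. Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.
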